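# Unconditional consistency of a primal-dual regularization scheme for Prandtl–Reuss perfect plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheme of Hintermüller and Rösel for incremental perfect plasticity, which penalizes equilibrium and the yield condition and adds an $H^1$ Tikhonov term for the stress. We show that its parameters need not be coupled, either with each other or with the mesh size of a suitable mixed finite element method. The stresses converge strongly. Along subsequences, the displacements converge strongly in the critical space $L^{N/(N-1)}$ and the plastic strains converge weakly* together with their dissipation. We assume a safe load, a Lipschitz domain with a mildly regular boundary splitting, and a strictly admissible continuous lifting of the traction, which always exists under these hypotheses. The result can fail for a discontinuous lifting, and for Tikhonov terms of any order above one. For data that are regular in time, it extends to the quasi-static evolution when the Tikhonov term is weighted by the step length.

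## 1. Introduction

The mathematical theory of Prandtl–Reuss plasticity goes back to Johnson [15] and Suquet [24]. Because strains may concentrate, displacements are only of bounded deformation, and the product of stress and plastic strain needs a generalized meaning [16, 25]. Dal Maso, DeSimone and Mora [10] based an energetic formulation of the evolution on this product; see [11] for extensions.

Numerical methods usually start from a regularized model. Repin [21] couples the regularization with the mesh size. Bartels, Mielke and Roubíček [5] obtain an unconditionally convergent displacement-based scheme through vanishing hardening, and Meyer and Walther [18] prove strong convergence of stresses when viscosity and hardening vanish together. None of these methods involves derivatives of the stress. Hintermüller and Rösel [14] add such a term, with weight $1/\gamma$, to a stress problem whose constraints are penalized with weight $\mu$. This makes a semismooth Newton method available in function space.

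Their consistency theorem [14, Theorem 5.3] treats $\mu\to\infty$ without the Tikhonov term, and yields weak* subsequential convergence of the displacements in $BD(\Omega)$. The limit $\gamma\to\infty$ is taken only for fixed $\mu$ and $N=2$. Section 5.3 of [14] leaves open the joint limit, the effect of the Tikhonov term on the primal variables, and the finite element discretization. It is argued there that the density property needed for unconditional convergence (cf. [13]) cannot accommodate the equilibrium constraint, so that the parameters must be coupled.

We show that no coupling is needed. Under the safe-load condition, Theorem 4.4 improves [14, Theorem 5.3] in three ways.

* It includes the Tikhonov term, and a mixed discretization with a local Fortin operator. The two penalty parameters, the Tikhonov parameter and the mesh size tend to their limits independently.
* The displacements converge, along subsequences, in the norm of $L^{N/(N-1)}$, although no bound in $BD(\Omega)$ is available. The plastic strains and the dissipation converge as well.
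* It holds for all $N\ge2$, on Lipschitz domains satisfying Assumption 2.1.

A nonzero traction has to be lifted by a continuous, strictly admissible field (Definition 3.3). For zero traction, the theorem applies to the problem $(\mathrm D_{\mu,\gamma})$ of [14] as it stands.

The obstacle is that an equilibrated stress must have a bounded deviator and an $H^1$ bound simultaneously, while the load is only in $L^N$. This is the borderline situation resolved by Bourgain and Brezis [6, 7], and we use their approximation theorem to overcome it. Strong convergence then follows from the concentration-compactness principle of Lions [17]. That principle has been used for strictly convergent sequences in [20, 22] and in plasticity in [9].

Section 2 introduces the incremental problem. Section 3 proves that regular equilibrated stresses are dense. Section 4 contains the consistency theorem and two counterexamples, and Section 5 treats the evolution. Statement numbers from [14] refer to the preprint.

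## 2. Prandtl–Reuss plasticity and stress–strain duality

### 2.1. Functional analytic setting

Let $N\ge2$ and $N'=N/(N-1)$. The following assumption is in force throughout.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain. Its boundary is the disjoint union of relatively open sets $\Gamma_0\ne\emptyset$ and $\Gamma_1$ and a closed set $\Gamma$ with $\mathcal H^{N-1}(\Gamma)=0$. There is $c>0$ such that each ball $B_r(x)$ with $x\in\Gamma$, $r<c$, contains a ball $B_{cr}(y)$, $y\in\Gamma_1$, that meets $\partial\Omega$ only in $\Gamma_1$.

This covers the $C^2$ setting of [14], as well as Lipschitz polyhedra whose boundary parts are unions of faces of a triangulation. We put $\Omega_0:=\Omega\cup\Gamma_0=\overline\Omega\setminus\overline\Gamma_1$.

A *chart* is a ball $B$ such that, after a rotation, $\Omega\cap B=\{x\in B:x_N>a(x')\}$ for a Lipschitz function $a$. Interior balls are included. In a chart we use mollifiers $\rho^\pm_\delta\geq0$ supported in the cones $\{\pm x_N>\operatorname{Lip}(a)|x'|\}$. Thus $\rho_\delta^+$ moves supports into $\Omega$, while convolution with $\rho^-_\delta$, evaluated on $\overline\Omega$, only uses values in $\Omega$.

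Let $\mathbb M$ be the symmetric matrices and $\mathbb M_0$ the trace-free ones. The elasticity tensor $\mathbb C$ is symmetric and positive definite. The set $\mathbb K_0$ is a compact convex neighborhood of $0$ in $\mathbb M_0$, with support function $H$. We write $(\cdot,\cdot)$ for the integral over $\Omega$ of a scalar product, and $\|v\|_r^r=\sum_i\int_\Omega|v_i|^r$. Set

$$Q:=L^2(\Omega;\mathbb M),\qquad \Sigma:=\{\sigma\in Q:\operatorname{Div}\sigma\in L^N\},\qquad S:=\{\sigma\in Q:\operatorname{dev}\sigma\in\mathbb K_0\text{ a.e.}\},$$

and $V:=\{v\in H^1(\Omega)^N:v=0\text{ on }\Gamma_0\}$. For $\sigma\in\Sigma$, the condition $\sigma\nu=g$ means

$$(\sigma,\varepsilon(v))+(\operatorname{Div}\sigma,v)=\int_{\Gamma_1}g\cdot v\qquad\forall v\in V.$$

The subspace with $\sigma\nu=0$ is $\Sigma_0$. Let $\mathcal C$ consist of the restrictions to $\overline\Omega$ of fields in $C_c^\infty(\mathbb R^N\setminus\overline\Gamma_1;\mathbb M)$. Let $Y\subset\Sigma_0\cap H^1$ be the completion of $\mathcal C$ in the norm

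$$\|\tau\|_Y:=\|\tau\|_\infty+\|\nabla\tau\|_N.$$

We use the following facts from [4, 25]. The space $BD(\Omega)$ embeds in $L^{N'}$. Its elements have integrable traces, which satisfy Green's formula and are continuous under strict convergence. The measure $\varepsilon(u)$ vanishes on $\mathcal H^{N-1}$-null sets.

We also need Nečas' inequality [2, 19]: for $1<r<\infty$ and $m\in\{0,-1\}$,

$$\|v\|_{W^{m,r}}\le C\big(\|\nabla v\|_{W^{m-1,r}}+\|v\|_{W^{m-1,r}}\big).\tag{2.1}$$

Moreover, a distribution with gradient in $W^{-1,r}(\Omega)$ lies in $L^r(\Omega)$. For $m=0$ and $v$ of mean zero, the last term in (2.1) can be omitted. The resulting estimate is scale invariant and uniform over domains that are star-shaped with respect to a ball of comparable diameter [12, Section III.3].

### 2.2. The time-incremental problem

Let $Z:=L^{N'}(\Omega)^N\times Q\times M(\Omega_0;\mathbb M_0)$. The admissible states form the linear space $W$ of all $z=(u,e,p)\in Z$ such that

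$$u\in BD(\Omega),\qquad\varepsilon(u)=e+p\ \text{ in }\Omega,\qquad p=-u\odot\nu\,\mathcal H^{N-1}\ \text{ on }\Gamma_0.$$

In particular, $p$ has no atoms. By Green's formula, $z\in Z$ belongs to $W$ if and only if

$$(u,\operatorname{Div}\tau)+(e,\tau)+\int_{\Omega_0}\tau:dp=0\qquad\forall\tau\in\mathcal C.\tag{2.2}$$

We put $D(p):=\int_{\Omega_0}H(dp)$. For $0\le\psi\in C_c(\Omega_0)$, the functional $\int\psi H(dp)$ is weakly* lower semicontinuous [1, Theorem 2.38].

Fix a previous state $z^0=(u^0,e^0,p^0)\in W$ and loads $f\in L^N(\Omega)^N$, $g\in L^\infty(\Gamma_1)^N$. Define

$$\ell(u):=(f,u)+\int_{\Gamma_1}g\cdot u,\qquad\mathcal A:=\{\sigma\in S\cap\Sigma:\ -\operatorname{Div}\sigma=f,\ \sigma\nu=g\}.$$

**Problem (P).** Minimize $J(z):=\frac12(\mathbb Ce,e)+D(p-p^0)-\ell(u)$ over $z\in W$.

**Problem (D).** Minimize $\frac12(\mathbb C^{-1}\sigma,\sigma)-(e^0,\sigma)$ over $\sigma\in\mathcal A$.

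**Assumption 2.2 (Safe load).** There are $\hat\sigma\in\mathcal A$ and $\theta<1$ with $\operatorname{dev}\hat\sigma\in\theta\mathbb K_0$ a.e.

Under this assumption (D) has a unique solution $\bar\sigma$.

### 2.3. Stress–strain duality

The next lemma is a version of the duality theory in [10, 11, 16]. We prove it because our finite element example requires polyhedral domains.

**Lemma 2.3.** *Let $\sigma\in\Sigma$, $\operatorname{dev}\sigma\in L^\infty$ and $\sigma\nu=g\in L^\infty(\Gamma_1)^N$. Then $\sigma\in L^N$. For $z=(u,e,p)\in W$ put*

$$[\sigma,z]:=\int_{\Gamma_1}g\cdot u-(\sigma,e)-(\operatorname{Div}\sigma,u).$$

*(i) If $\sigma\in S$, then $[\sigma,z]\le D(p)$.*

*(ii) If $\operatorname{dev}\sigma$ is continuous on $\Omega_0$, then $[\sigma,z]=\int_{\Omega_0}\sigma:dp$.*

*Proof.* The pressure $\pi=\operatorname{tr}\sigma/N$ satisfies $\nabla\pi=\operatorname{Div}\sigma-\operatorname{Div}\operatorname{dev}\sigma\in W^{-1,N}$. Hence $\sigma\in L^N$.

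Let $n=dp/d|p|$. Put $\kappa=H(n)$ in case (i) and $\kappa=\operatorname{dev}\sigma:n$ in case (ii). It suffices to prove $[\sigma,z]\le\int\kappa\,d|p|$, since in case (ii) this also applies to $-\sigma$.

*Step 1 (away from $\Gamma$).* We claim that every smooth $\phi\ge0$ vanishing near $\Gamma$ satisfies

$$\int_{\Gamma_1}\phi g\cdot u-(\sigma,\phi e+u\odot\nabla\phi)-(\operatorname{Div}\sigma,\phi u)\le\int\phi\kappa\,d|p|.\tag{2.3}$$

By a partition of unity, we may assume that $\phi$ is supported in a chart that avoids $\Gamma$ and meets at most one of $\Gamma_0,\Gamma_1$. Extend $\phi u$ by zero. Let $v_\delta=\rho_\delta*(\phi u)$, where $\rho_\delta=\rho_\delta^-$ if the chart meets $\Gamma_1$ and $\rho_\delta=\rho_\delta^+$ otherwise. In both cases $v_\delta\in V$ and

$$\varepsilon(v_\delta)=\rho_\delta*(\phi e+u\odot\nabla\phi+\phi p)\quad\text{in }\Omega.$$

In the first case $v_\delta\to\phi u$ strictly, so the traces converge in $L^1$. In the second case there is no term on $\Gamma_1$.

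Test $\sigma\nu=g$ with $v_\delta$. Since $\sigma\in L^N$ and $u\in L^{N'}$, the left side of (2.3) is the limit of

$$(\sigma,\rho_\delta*(\phi p))=\int\phi(y)\Big(\int_\Omega\rho_\delta(x-y)\operatorname{dev}\sigma(x):n(y)\,dx\Big)d|p|(y).$$

The inner integral is uniformly bounded. For each $y\in\Omega_0\cap\operatorname{supp}\phi$, its upper limit is at most $\kappa(y)$. Fatou's lemma gives (2.3).

*Step 2 (near $\Gamma$).* Choose $\phi_\delta$ with values in $[0,1]$ that vanishes near $\Gamma$, equals $1$ at distance at least $\delta$ from $\Gamma$, and satisfies $|\nabla\phi_\delta|\le C/\delta$. By (2.3), it remains to show that $(\sigma,u\odot\nabla\phi_\delta)\to0$.

Cover the $\delta$-neighborhood of $\Gamma$ by balls $B_i$ of radius $2\delta$, centered on $\Gamma$ and of bounded overlap. Let $\bar u\in BD(\mathbb R^N)$ be the zero extension of $u$. It vanishes on a ball in $B_i$ of comparable radius. The Sobolev–Poincaré inequality modulo rigid motions therefore gives

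$$\|\bar u\|_{L^{N'}(B_i)}\le C|\varepsilon(\bar u)|(B_i).$$

Next, $\Omega\cap B_i$ lies in a subdomain $\omega\subset\Omega$ of diameter $O(\delta)$ that is star-shaped with respect to a ball of comparable size. If $\pi_\omega$ is the mean of $\pi$ over $\omega$, then

$$\|\sigma-\pi_\omega I\|_{L^N(\omega)}\le C\big(\|\operatorname{dev}\sigma\|_{L^N(\omega)}+\delta\|\operatorname{Div}\sigma\|_N\big)\le C\delta.$$

Let $\zeta$ be a standard cut-off function for the ball inside $B_i$ given by Assumption 2.1, and let $v=-\zeta e_N$ in the chart. Then $v\in V$ and $\int_\Omega\operatorname{div}v\ge c\delta^{N-1}$. On the other hand,

$$\pi_\omega\int_\Omega\operatorname{div}v=\int_{\Gamma_1}g\cdot v-(\operatorname{Div}\sigma,v)-(\sigma-\pi_\omega I,\varepsilon(v))=O(\delta^{N-1}).$$

Thus $|\pi_\omega|\le C$ and $\|\sigma\|_{L^N(\Omega\cap B_i)}\le C\delta$. By Hölder's inequality on each ball,

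$$|(\sigma,u\odot\nabla\phi_\delta)|\le C|\varepsilon(\bar u)|\big(\{\operatorname{dist}(\cdot,\Gamma)<2\delta\}\big)\to C|\varepsilon(\bar u)|(\Gamma)=0.\qquad\square$$

**Corollary 2.4.** *Let $z\in W$ and $\sigma=\mathbb Ce\in\mathcal A$. If $[\sigma,z-z^0]=D(p-p^0)$, then $z$ solves (P) and $\sigma$ solves (D).*

*Proof.* For $z'\in W$, Lemma 2.3(i) gives

$$D(p'-p^0)-D(p-p^0)\ge[\sigma,z'-z]=\ell(u'-u)-(\sigma,e'-e).$$

Hence $J(z')-J(z)\ge\frac12(\mathbb C(e'-e),e'-e)\geq0$. For $\sigma'\in\mathcal A$ we have $[\sigma',z-z^0]\le[\sigma,z-z^0]$, that is, $(e-e^0,\sigma'-\sigma)\ge0$. This is the optimality condition of (D). $\square$

## 3. Density of regular equilibrated stresses

### 3.1. Bounded solutions of the equilibrium equation

We use the following result from [7], in the form stated in [8, (1.1)–(1.2)].

**Theorem 3.1 (Bourgain–Brezis).** *For every $\delta>0$ there is $C_\delta$ with the following property. For each $\phi\in W^{1,N}(\mathbb R^N)$ there is a function $\Phi$ with*

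$$\|\Phi\|_\infty+\|\nabla\Phi\|_N\le C_\delta\|\nabla\phi\|_N,\qquad\sum_{i=1}^{N-1}\|\partial_i(\phi-\Phi)\|_N\le\delta\|\nabla\phi\|_N.$$

We need only one good direction, which can be prescribed by a rotation. Estimates of the next type without boundary conditions are due to Bourgain and Brezis [7, Theorem 25, Corollary 26]; see also [26, Section 9]. We adapt them to mixed boundary conditions.

**Proposition 3.2.** *Every $u\in L^{N'}(\Omega)^N$ satisfies*

$$\|u\|_{N'}\le C|u|_*,\qquad|u|_*:=\sup\{(u,\operatorname{Div}\tau):\tau\in\mathcal C,\ \|\tau\|_Y\le1\}.\tag{3.1}$$

*Consequently, each $F\in L^N(\Omega)^N$ equals $\operatorname{Div}\tau$ for some $\tau\in Y$ with $\|\tau\|_Y\le C\|F\|_N$.*

*Proof. Step 1 (approximation).* We show that for $\delta>0$ and $\tau\in C_c^\infty(\Omega;\mathbb M)$ there is $\tilde\tau\in C_c^\infty(\Omega;\mathbb M)$ with

$$\|\tilde\tau\|_Y\le C_\delta\|\nabla\tau\|_N,\qquad\|\operatorname{Div}(\tau-\tilde\tau)\|_N\le C\delta\|\nabla\tau\|_N,\tag{3.2}$$

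where $C$ is independent of $\delta$.

In each chart, $\Omega$ is a Lipschitz epigraph in every direction $d$ from an open cone [4, Lemma 3.1]. The matrices $d\otimes d$ span $\mathbb M$, because a quadratic form that vanishes on an open cone is zero. Fix a basis of such matrices in each chart, and a finite partition of unity. This reduces (3.2) to fields $\tau=\phi\,d\otimes d$, with $\phi$ supported in a fixed compact subset of a chart. For these, $\operatorname{Div}\tau=(\partial_d\phi)d$.

Rotate so that $d=e_N$. The shear $(x',x_N)\mapsto(x',x_N-a(x'))$ is bi-Lipschitz, preserves volume and commutes with $\partial_N$. Transport $\phi$ to the upper half-space and extend it as an odd function of $x_N$. Apply Theorem 3.1 with good direction $e_N$, and replace $\Phi$ by its odd part. This preserves the estimates and makes $\Phi$ vanish on $\{x_N=0\}$. Integration in $x_N$ gives

$$\|\phi-\Phi\|_{L^N(\{0<x_N<M\})}\le M\|\partial_N(\phi-\Phi)\|_N\qquad\text{for every }M>0.$$

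Transport back, and multiply $\Phi$ by a fixed cut-off function $\zeta$ of the chart that equals $1$ on $\operatorname{supp}\phi$. Then $\zeta\Phi\in W_0^{1,N}(\Omega)\cap L^\infty$ and $\phi-\zeta\Phi=\zeta(\phi-\Phi)$. Hence $\zeta\Phi\,d\otimes d$ satisfies the bounds (3.2). Finally, $\zeta\Phi$ is a $W^{1,N}$-limit of functions in $C_c^\infty(\Omega)$ with no larger supremum norm.

*Step 2 (absorption).* Second derivatives of $u$ are linear combinations of first derivatives of $\varepsilon(u)$. Two applications of (2.1) therefore give

$$\|u\|_{N'}\le C\big(\|\varepsilon(u)\|_{W^{-1,N'}}+\|u\|_{W^{-1,N'}}\big).$$

By (3.2), $\|\varepsilon(u)\|_{W^{-1,N'}}\le C_\delta|u|_*+C\delta\|u\|_{N'}$. Taking $\delta$ small, we obtain

$$\|u\|_{N'}\le C\big(|u|_*+\|u\|_{W^{-1,N'}}\big).$$

Suppose $\|u_j\|_{N'}=1$ and $|u_j|_*\to0$. Any weak limit point $u$ has $|u|_*=0$. By (2.2), it is a rigid motion vanishing on $\Gamma_0$, so $u=0$. By compactness $u_j\to0$ in $W^{-1,N'}$, which contradicts the last estimate. This proves (3.1).

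Inequality (3.1) says that the adjoint of $\operatorname{Div}:Y\to L^N$ is bounded below, which gives the last assertion. $\square$

### 3.2. Liftings and density

**Definition 3.3.** A *regular lifting* of $g$ is a field $\xi\in\Sigma$ with $\xi\nu=g$ whose deviator is continuous on $\Omega_0$ and takes values in $\theta\mathbb K_0$ for some $\theta<1$.

The lifting need not balance $f$. For $g=0$ we may take $\xi=0$.

**Lemma 3.4.** *Under Assumption 2.2, a regular lifting exists.*

*Proof.* Let $\phi_j\ge0$ be a smooth partition of unity on $\Omega_0$, subordinate to a locally finite family of charts in $\mathbb R^N\setminus\overline\Gamma_1$. Since $\hat\sigma\in L^N$, we have $\phi_j\hat\sigma\in\Sigma_0$. Given $\epsilon>0$, choose $\delta_j$ so small that $\xi_j:=\rho^-_{\delta_j}*(\phi_j\hat\sigma)$ is supported in the $j$-th chart and

$$\|\xi_j-\phi_j\hat\sigma\|_\Sigma+\|\rho^-_{\delta_j}*\phi_j-\phi_j\|_\infty\le\epsilon2^{-j}.$$

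Then $\xi=\sum_{j\geq1}\xi_j$ is smooth on $\Omega_0$, and $\xi-\hat\sigma\in\Sigma_0$. By convexity, $\operatorname{dev}\xi\in(1+\epsilon)\theta\mathbb K_0$. Take $\epsilon$ small. $\square$

**Theorem 3.5.** *Let Assumption 2.2 hold and let $\xi$ be a regular lifting. Then*

$$\mathcal A^\circ:=\{\sigma\in\mathcal A\cap(\xi+Y):\ \operatorname{dev}\sigma\in\theta\mathbb K_0\text{ for some }\theta<1\}$$

*is dense in $\mathcal A$ for the norm of $\Sigma$.*

*Proof. Step 1 (without equilibrium).* We show that every $\sigma\in\mathcal A$ lies in the $\Sigma$-closure of $(\xi+\mathcal C)\cap S$. Each element of $\Sigma^*$ has the form $\Lambda(\tau)=-(e,\tau)-(u,\operatorname{Div}\tau)$ with $(u,e)\in L^{N'}\times Q$. Suppose that

$$M:=\sup\{\Lambda(\tau):\tau\in\mathcal C,\ \xi+\tau\in S\}<\infty.$$

By the Hahn–Banach theorem, it suffices to prove $\Lambda(\sigma-\xi)\le M$.

Since $\xi$ is strictly admissible, $|\Lambda(\tau)|\le C\|\operatorname{dev}\tau\|_\infty$ on $\mathcal C$. Hence $\Lambda(\tau)=\int\tau:dp$ on $\mathcal C$ for some $p\in M(\Omega_0;\mathbb M_0)$. By (2.2), $z=(u,e,p)\in W$.

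Consider fields $\phi(\lambda\zeta-\operatorname{dev}\xi)$ with $\phi\in C_c(\Omega_0;[0,1])$, $\zeta\in C(\Omega_0;\mathbb K_0)$ and $0<\lambda<1$. Each is a uniform limit of fields that compete in the definition of $M$. Therefore $M\ge D(p)-\int\xi:dp$, and Lemma 2.3 gives

$$\Lambda(\sigma-\xi)=[\sigma,z]-[\xi,z]\le D(p)-\int\xi:dp\le M.$$

*Step 2 (restoring equilibrium).* Taking convex combinations with $\hat\sigma$, we may assume $\operatorname{dev}\sigma\in\theta\mathbb K_0$ with $\theta<1$. Increase $\theta$ so that $\xi$ is a regular lifting for the yield set $\theta\mathbb K_0$. Step 1, applied to this set, gives $\sigma_j\in\xi+\mathcal C$ with $\operatorname{dev}\sigma_j\in\theta\mathbb K_0$ and $\sigma_j\to\sigma$ in $\Sigma$.

By Proposition 3.2 there are $\tau_j\in Y$ with $\operatorname{Div}\tau_j=-f-\operatorname{Div}\sigma_j$ and $\|\tau_j\|_Y\to0$. For large $j$ we have $\sigma_j+\tau_j\in\mathcal A^\circ$, and these fields converge to $\sigma$. $\square$

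## 4. The regularization scheme

### 4.1. Problem statement

Let $b$ be a continuous, symmetric and coercive bilinear form on $H^1(\Omega;\mathbb M)$. Let $\alpha_k,\mu_k\in(0,\infty)$ and $\gamma_k\in(0,\infty]$. Terms containing $b$ are omitted if $\gamma_k=\infty$.

**Assumption 4.1.** The stress spaces $X_k$ and displacement spaces $U_k$ are of one of the following two types.

(a) *No discretization.* Here $U_k=L^{N'}(\Omega)^N$, and $X_k=\Sigma_0\cap H^1$, or $X_k=\Sigma_0$ if $\gamma_k=\infty$.

(b) *Mixed discretization.* The spaces $U_k\subset L^{N'}$ and $X_k\subset\Sigma_0\cap H^1$ are finite-dimensional. Every $v\in V$ is an $H^1$-limit of elements $v_k\in U_k\cap V$. There are numbers $h_k\to0$ and linear maps $\Pi_k:Y\to X_k$ such that, for all $\tau\in Y$ and $v\in U_k$,

$$\begin{aligned}&(\operatorname{Div}(\tau-\Pi_k\tau),v)=0,&&\|\Pi_k\tau\|_{H^1}\le C\|\tau\|_Y,\\&|\Pi_k\tau(x)|\le C\max_{|y-x|\le h_k}|\tau(y)|,&&\|\Pi_k\tau-\tau\|_\infty\to0.\end{aligned}$$

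In case (a), these approximation properties hold with $\Pi_k=\mathrm{id}$ and $h_k=0$.

**Example 4.2.** Let $\Omega$ be a polyhedron. Take shape-regular simplicial meshes that resolve $\Gamma_0$ and $\Gamma_1$, with mesh size tending to zero. As in the MINI element [3], let $U_k\subset V$ consist of the continuous piecewise affine fields. Let $X_k$ consist of the continuous piecewise affine symmetric fields vanishing on $\Gamma_1$, enriched by symmetric multiples of the element bubbles $\beta_T$.

With the Scott–Zhang operator $I_k$ [23] that preserves zero values on $\Gamma_1$, put

$$\Pi_k\tau:=I_k\tau+\sum_T\frac{\beta_T}{\int_T\beta_T}\int_T(\tau-I_k\tau).$$

The field $\tau-\Pi_k\tau$ vanishes on $\Gamma_1$ and has zero element means, while $\varepsilon(v)$ is piecewise constant for $v\in U_k$. This gives the orthogonality. The two bounds follow from the local stability and approximation estimates for $I_k$. Uniform convergence follows because $\Pi_k$ reproduces constants locally. Scott–Zhang interpolation also provides the $v_k$. Thus (b) holds.

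Choose $u_k^0\in U_k$ with $u_k^0\to u^0$ in $L^{N'}$, taking $u_k^0=u^0$ in case (a). Define

$$\Psi_k(r):=\max_{v\in U_k}\Big\{(r,v)-\frac{1}{N'\alpha_k}\|v\|_{N'}^{N'}\Big\}.$$

**Problem $(\mathrm D_k)$.** Minimize over $\sigma\in\xi+X_k$ the functional

$$\tfrac12(\mathbb C^{-1}\sigma,\sigma)-(e^0,\sigma)-(u_k^0,\operatorname{Div}\sigma)+\Psi_k(\operatorname{Div}\sigma+f)+\frac{\mu_k}2\operatorname{dist}_Q^2(\sigma,S)+\frac1{2\gamma_k}b(\sigma-\xi,\sigma-\xi).$$

In case (a), $\Psi_k(r)=\frac{\alpha_k^{N-1}}N\|r\|_N^N$. If also $\alpha_k=\mu_k$, we recover two problems of [14]: $(\mathrm D_\mu)$ for $\gamma_k=\infty$, and $(\mathrm D_{\mu,\gamma})$ for $N=2$, $g=0$, $\xi=0$. In case (b) with $N=2$, the term $\Psi_k$ penalizes the $L^2$-projection of the residual onto $U_k$.

The functional is strictly convex, coercive and differentiable, so it has a unique minimizer $\sigma_k$. Let $u_k$ be the maximizer in $\Psi_k(\operatorname{Div}\sigma_k+f)$. With the projection $\pi_S$ onto $S$, set

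$$e_k:=\mathbb C^{-1}\sigma_k,\qquad q_k:=\mu_k(\sigma_k-\pi_S\sigma_k).$$

The field $q_k$ is the plastic strain increment. It is trace-free, and $\sigma_k:q_k=H(q_k)+|q_k|^2/\mu_k$. With $j(u)_i:=|u_i|^{N'-1}\operatorname{sign}u_i$, the optimality conditions are

$$(\operatorname{Div}\sigma_k+f,v)=\alpha_k^{-1}(j(u_k),v)\qquad\forall v\in U_k,\tag{4.1}$$

$$(e_k-e^0+q_k,\tau)+(u_k-u_k^0,\operatorname{Div}\tau)+\gamma_k^{-1}b(\sigma_k-\xi,\tau)=0\qquad\forall\tau\in X_k.\tag{4.2}$$

The size of the regularization is measured by

$$R_k:=\frac{\|q_k\|_2^2}{\mu_k}+\frac{\|u_k\|_{N'}^{N'}}{N'\alpha_k}+\frac{b(\sigma_k-\xi,\sigma_k-\xi)}{\gamma_k}.$$

### 4.2. Consistency

The last term in (4.2) prevents a bound for $u_k$ in $BD(\Omega)$. The following lemma replaces that bound.

**Lemma 4.3.** *Let $w_k\in L^{N'}$, $r_k\in L^1(\Omega;\mathbb M)$ and $\epsilon_k\ge0$ satisfy*

$$|(w_k,\operatorname{Div}\tau)+(r_k,\Pi_k\tau)|\le\epsilon_k\|\tau\|_Y\qquad\forall\tau\in Y.\tag{4.3}$$

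*Then $\|w_k\|_{N'}\le C(\|r_k\|_1+\epsilon_k)$. Suppose in addition that $\epsilon_k\to0$ and $|r_k|\le m_k$, where $m_k\,dx\overset*\rightharpoonup m$ in $M(\overline\Omega)$ and $m$ has no atoms. Then $(w_k)$ is relatively compact in $L^{N'}$.*

*Proof.* The bound follows from (3.1). For the compactness, pass to a subsequence with $w_k\rightharpoonup w$, and put $y_k=w_k-w$. Let $\psi\in C_c^\infty(\mathbb R^N;[0,1])$ have support $E$. By (4.3) and the pointwise bound on $\Pi_k$,

$$\limsup_k\ \sup_{\|\tau\|_Y\le1}|(w_k,\operatorname{Div}(\psi\tau))|\le Cm(E),$$

with $C$ independent of $\psi$. The same bound then holds for $w$. Moreover,

$$(\psi y_k,\operatorname{Div}\tau)=(y_k,\operatorname{Div}(\psi\tau))-(y_k,\tau\nabla\psi).$$

The last term tends to zero uniformly on the unit ball of $Y$, which is relatively compact in $L^N$. So (3.1) yields $\limsup_k\|\psi y_k\|_{N'}\le Cm(E)$.

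Cover $\overline\Omega$ by a grid of cubes of side $\delta$. For each cube, choose $\psi$ equal to $1$ on it and supported in the closed doubled cube $E_i$. Then

$$\limsup_k\|y_k\|_{N'}^{N'}\le C\sum_im(E_i)^{N'}\le C\,m(\overline\Omega)\max_im(E_i)^{N'-1}.$$

As $m$ has no atoms, the right side tends to zero with $\delta$. $\square$

**Theorem 4.4 (Unconditional consistency).** *Let Assumptions 2.1, 2.2 and 4.1 hold, and let $\xi$ be a regular lifting of $g$. Let $\alpha_k,\mu_k,\gamma_k\to\infty$ in an arbitrary way.*

*(i) We have $\sigma_k\to\bar\sigma$ in $Q$ and $R_k\to0$. In case (a), $\sigma_k\to\bar\sigma$ in $\Sigma$.*

*(ii) Every subsequence has a further subsequence along which*

$$u_k\to u\ \text{ in }L^{N'}(\Omega)^N,\qquad p^0+q_k\overset*\rightharpoonup p\ \text{ in }M(\Omega_0;\mathbb M_0),\qquad D(q_k)\to D(p-p^0),$$

*where $(u,\mathbb C^{-1}\bar\sigma,p)$ solves (P). If (P) has only one solution, the whole sequence converges.*

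*Proof.* Put $w_k=u_k-u_k^0$, $F=f+\operatorname{Div}\xi$ and

$$H_\xi(x,q):=H(q)-\xi(x):q,\qquad D_\xi(q):=\int_{\Omega_0}H_\xi(x,dq).$$

Then $c|q|\le H_\xi(x,q)\le C|q|$ on $\mathbb M_0$. For bounded continuous $\psi\ge0$, the functional $\int\psi H_\xi(x,dq)$ is weakly* lower semicontinuous. For compactly supported $\psi$ this holds because $\operatorname{dev}\xi$ is continuous, and the general case follows by monotone convergence.

*Step 1 (a priori bounds).* Test (4.2) with $\sigma_k-\xi$ and (4.1) with $w_k$. By the convexity of $\|\cdot\|_{N'}^{N'}$,

$$(e_k-e^0,\sigma_k-\xi)+D_\xi(q_k)+R_k\le(F,w_k)+\frac{\|u_k^0\|_{N'}^{N'}}{N'\alpha_k}.\tag{4.4}$$

Testing (4.2) with $\Pi_k\tau$ gives (4.3) with

$$r_k=e_k-e^0+q_k,\qquad\epsilon_k=C(R_k/\gamma_k)^{1/2}.$$

By Theorem 3.5 there is a field $\xi+\tilde\tau\in\mathcal A^\circ$. Since $\operatorname{Div}\tilde\tau=-F$, inequality (4.3) gives

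$$(F,w_k)\le(e_k-e^0+q_k,\Pi_k\tilde\tau)+C\epsilon_k.$$

As $\Pi_k\tilde\tau\to\tilde\tau$ uniformly, there is $\theta<1$ with $\operatorname{dev}(\xi+\Pi_k\tilde\tau)\in\theta\mathbb K_0$ for large $k$. Inserting both facts in (4.4), we find

$$(e_k-e^0,\sigma_k-\xi-\Pi_k\tilde\tau)+(1-\theta)D(q_k)+R_k\le C(1+R_k^{1/2}).$$

Thus $\|\sigma_k\|_2$, $\|q_k\|_1$ and $R_k$ are bounded, and $\epsilon_k\to0$. By Lemma 4.3, $(w_k)$ is bounded in $L^{N'}$.

*Step 2 (admissibility of the limit).* From any subsequence, extract one with

$$\sigma_k\rightharpoonup\sigma=\mathbb Ce,\qquad w_k\rightharpoonup w,\qquad q_k\overset*\rightharpoonup q.$$

Passing to the limit in (4.3) gives (2.2) for $(w,e-e^0,q)$. Hence $z:=(u^0+w,e,p^0+q)\in W$. Furthermore,

$$\operatorname{dist}_Q^2(\sigma_k,S)\le R_k/\mu_k,\qquad\|\alpha_k^{-1}j(u_k)\|_N^N\le N'\alpha_k^{1-N}R_k.\tag{4.5}$$

In particular $\sigma\in S$. For $v_k\in U_k\cap V$, equation (4.1) reads

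$$(\sigma_k,\varepsilon(v_k))=\ell(v_k)-\alpha_k^{-1}(j(u_k),v_k).$$

Letting $v_k\to v\in V$, we obtain $\sigma\in\mathcal A$.

*Step 3 (optimality).* By Lemma 2.3,

$$(F,w)-(e-e^0,\sigma-\xi)=[\sigma,z-z^0]-[\xi,z-z^0]\le D_\xi(q).\tag{4.6}$$

The right side of (4.4) tends to $(F,w)$. The three terms on its left have lower limits at least $(e-e^0,\sigma-\xi)$, $D_\xi(q)$ and $0$. By (4.6), each term converges to that value, and (4.6) is an equality.

Therefore $\sigma_k\to\sigma$ in $Q$, $R_k\to0$ and $[\sigma,z-z^0]=D(q)$. By Corollary 2.4, $z$ solves (P) and $\sigma=\bar\sigma$. Since $\bar\sigma$ is unique, the first part of (i) follows. In case (a), (4.1) and (4.5) also give $\operatorname{Div}\sigma_k\to-f$ in $L^N$.

*Step 4 (primal variables).* Let $\psi\in C(\overline\Omega;[0,1])$. Apply lower semicontinuity with the weights $\psi$ and $1-\psi$, and use $D_\xi(q_k)\to D_\xi(q)$. This gives

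$$H_\xi(x,q_k)\,dx\overset*\rightharpoonup H_\xi(x,dq)\quad\text{in }M(\overline\Omega).$$

The limit does not charge $\overline\Gamma_1$, so $(q_k)$ is tight in $\Omega_0$. Hence $(\xi,q_k)\to\int\xi:dq$, and $D(q_k)\to D(q)$.

The limit measure also has no atoms. Lemma 4.3 with $m_k=|e_k-e^0|+CH_\xi(x,q_k)$ shows that $w_k\to w$ in $L^{N'}$. $\square$

In case (a) with $\gamma_k=\infty$, equation (4.2) says that $(w_k,e_k-e^0,q_k)\in W$. Then $(u_k)$ is bounded in $BD(\Omega)$, so Theorem 4.4 contains [14, Theorem 5.3].

### 4.3. Two counterexamples

In both examples there is no discretization, and $\alpha_k=\mu_k$. The first shows that the order of the Tikhonov term cannot be raised.

**Proposition 4.5.** *Replace $H^1$ by $H^s$, $s>1$, in the definitions of $b$ and $X_k$. Let $g=0$, $\xi=0$ and $z^0=0$. There are a safe load $f\in L^\infty$ and sequences $\mu_k,\gamma_k\to\infty$ with $\|u_k\|_{N'}\to\infty$.*

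*Proof.* Choose $f\in L^\infty\setminus H^{s-1}$. By Proposition 3.2, the load is safe after multiplication by a small constant.

Fix $\gamma<\infty$, and suppose that the displacements stay bounded along some sequence $\mu\to\infty$. Inequality (4.4), which remains valid, bounds the regularization terms. The stresses are then bounded in $H^s$, and their divergences tend to $-f$ by (4.1) and (4.5). This gives $f\in H^{s-1}$, a contradiction. It remains to take $\gamma_k=k$ and $\mu_k\geq k$ sufficiently large. $\square$

Remark 5.10 of [14] suggests shifting by the safe-load field itself. If that field is discontinuous, a coupling can indeed be necessary.

**Proposition 4.6.** *There are data satisfying Assumptions 2.1 and 2.2 such that, for the choice $\xi=\hat\sigma$ and suitable $\mu_k,\gamma_k\to\infty$, the stresses stay at a positive distance from $\bar\sigma$ in $Q$.*

*Proof.* Let $\Omega$ be the unit disc, $\Gamma_0=\partial\Omega$, $f=0$, $\mathbb C=\mathrm{id}$, and $\mathbb K_0=\{q\in\mathbb M_0:|q|\le\sqrt2\}$. Put

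$$\sigma^0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad z^0=(0,\sigma^0,-\sigma^0),\qquad\xi=\begin{pmatrix}\operatorname{sign}x_2&0\\0&0\end{pmatrix}.$$

Then $\bar\sigma=\sigma^0$, and $\xi$ is a safe-load field.

Let $\sigma=\xi+\tau\in\mathcal A$ with $\tau\in H^1$. Both traces of $\sigma$ on $\{x_2=0\}$ are admissible, so on this line

$$\tfrac12(\tau_{11}-\tau_{22}\pm1)^2+2\tau_{12}^2\le2.$$

Hence $\sigma_{12}\le\sqrt3/2$ there. Fix $0\le\phi\in C_c^\infty(\Omega)$ with $\int\phi(x_1,0)\,dx_1=1$, and let $v=(\phi,0)$. Since $\operatorname{Div}(\sigma-\sigma^0)=0$,

$$\int_{\Omega\cap\{x_2>0\}}(\sigma-\sigma^0):\varepsilon(v)=\int(1-\sigma_{12})\phi\,dx_1\ge1-\tfrac{\sqrt3}2.$$

Thus $\sigma^0$ has a positive distance in $Q$ from $\mathcal A\cap(\xi+H^1)$.

Now fix $\gamma<\infty$ and let $\mu\to\infty$. Comparison with $\xi$ shows that the minimizers are bounded in $\xi+H^1$ and that both constraint residuals tend to zero. All their accumulation points in $Q$ therefore lie in $\mathcal A\cap(\xi+H^1)$. Take $\gamma_k=k$ and $\mu_k\geq k$ sufficiently large. $\square$

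## 5. Quasi-static evolution

We now let the time step vanish as well.

**Assumption 5.1.** We have $f\in W^{1,1}(0,T;L^N)$, $g(t)\in L^\infty(\Gamma_1)^N$, $f(0)=0$ and $g(0)=0$. For every $t$, the loads satisfy Assumption 2.2 and $\xi(t)$ is a regular lifting of $g(t)$. Moreover,

$$\xi\in W^{1,1}(0,T;\Sigma),\qquad\operatorname{dev}\xi\in W^{1,1}(0,T;C_b(\Omega_0)).$$

For $g=0$ one takes $\xi=0$. More generally, such a lifting exists if the safe-load fields satisfy $\hat\sigma\in W^{1,1}(0,T;\Sigma)$ and $\operatorname{dev}\hat\sigma\in W^{1,1}(0,T;L^\infty)$. Indeed, then $\hat\sigma\in W^{1,1}(0,T;L^N)$, and the construction in Lemma 3.4 is linear. It can be carried out in $W^{1,1}(0,T;\Sigma)$ with kernels independent of $t$.

Define $L\in W^{1,1}(0,T;Z^*)$ by

$$L_t(z):=(f(t)+\operatorname{Div}\xi(t),u)+(\xi(t),e)+\int_{\Omega_0}\xi(t):dp.$$

By Lemma 2.3(ii), $L_t(z)$ is the work of the loads at time $t$ whenever $z\in W$. Let $\operatorname{Diss}(p;t)$ be the variation of $p$ on $[0,t]$ with respect to $D$.

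Following [10], a *quasi-static evolution* is a map $z:[0,T]\to W$ with $z(0)=0$ that has two properties for every $t$. First, $z(t)$ solves (P) for the loads at time $t$ and the previous state $z(t)$. Second,

$$\tfrac12(\mathbb Ce(t),e(t))+\operatorname{Diss}(p;t)=\mathcal W(t):=L_t(z(t))-\int_0^t\dot L_s(z(s))\,ds.\tag{5.1}$$

For each $k$, choose a partition $(t_i)$ of $[0,T]$ and start from the zero state. At step $i$, solve $(\mathrm D_k)$ with the data at time $t_i$, the previous values $(u^{i-1},e^{i-1})$, and $\gamma_k$ replaced by $\gamma_k/(t_i-t_{i-1})$. Put $p^i=p^{i-1}+q^i$. Let $z_k=(u_k,e_k,p_k)$ and $\sigma_k$ be the right-continuous piecewise constant interpolants.

**Theorem 5.2.** *Let Assumptions 2.1, 4.1 and 5.1 hold. Let $\alpha_k,\mu_k,\gamma_k\to\infty$ and let the largest time step tend to zero, in an arbitrary way. Every subsequence has a further subsequence for which there is a quasi-static evolution $(u,e,p)$ such that, for every $t\in[0,T]$,*

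$$\sigma_k(t)\to\mathbb Ce(t)\ \text{ in }Q,\qquad u_k(t)\to u(t)\ \text{ in }L^{N'},$$

$$p_k(t)\overset*\rightharpoonup p(t),\qquad\operatorname{Diss}(p_k;t)\to\operatorname{Diss}(p;t).$$

*Proof.* We follow the energetic method of [10]. Given $t$, let $t_n$ be the last node not exceeding $t$, and put

$$R_k(t):=\frac{\|u^n\|_{N'}^{N'}}{N'\alpha_k}+\sum_{i\le n}\Big(\frac{\|q^i\|_2^2}{\mu_k}+\frac{t_i-t_{i-1}}{\gamma_k}\,b\big(\sigma^i-\xi(t_i),\sigma^i-\xi(t_i)\big)\Big).$$

*Step 1 (a priori bounds).* Test as for (4.4) and sum over the steps. This gives

$$\begin{aligned}E_k(t)&:=\tfrac12(\sigma_k(t),e_k(t))+\operatorname{Diss}(p_k;t)+R_k(t)\\&\le\sum_{i\le n}L_{t_i}(z^i-z^{i-1})=L_{t_n}(z^n)-\int_0^{t_n}\dot L_s(z_k(s))\,ds.\end{aligned}\tag{5.2}$$

Summing (4.2) and using the Cauchy–Schwarz inequality gives (4.3) with

$$w_k=u_k(t),\qquad r_k=e_k(t)+p_k(t),\qquad\epsilon_k=C(R_k(t)/\gamma_k)^{1/2}.$$

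By Lemma 4.3, $\|z_k(t)\|_Z\le C(1+E_k(t))$.

Fix $s$ and choose $\xi(s)+\tilde\tau\in\mathcal A^\circ$ for the loads at time $s$. By (4.3) and Young's inequality, for large $k$ and all $t$,

$$L_s(z_k(t))\le\big(\xi(s)+\Pi_k\tilde\tau,\ e_k(t)+p_k(t)\big)+C_s\epsilon_k\le\theta_sE_k(t)+C_s,$$

with $\theta_s<1$. Since $L$ is continuous on the compact interval $[0,T]$, the final bound holds with constants $\theta<1$ and $C$ independent of $s$. Gronwall's lemma applied to (5.2) now bounds $E_k$ uniformly.

*Step 2 (stability).* By Helly's theorem [10], a subsequence satisfies $p_k(t)\overset*\rightharpoonup p(t)$ for all $t$, with $p$ of bounded variation. Fix $t$. As in Step 2 of Theorem 4.4, every weak limit point $(u,e)$ of $(u_k(t),e_k(t))$ satisfies

$$(u,e,p(t))\in W,\qquad\mathbb Ce\in\mathcal A(t),\tag{5.3}$$

where $\mathcal A(t)$ corresponds to the loads at time $t$.

These conditions determine $(u,e)$. Indeed, two such triples differ by some $(v,\eta,0)\in W$. Apply Lemma 2.3(i) to $\pm(v,\eta,0)$ with each of the two stresses, and subtract. This gives $(\mathbb C\eta,\eta)=0$, and then $v=0$ by (3.1).

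So $(u_k(t),e_k(t))$ converges weakly for every $t$, which defines $z(t)$ and $\sigma(t)=\mathbb Ce(t)$. Stability follows from (5.3) and Corollary 2.4. The same uniqueness shows that $(u,e)$ is weakly continuous wherever $p$ is continuous in norm, hence outside a countable set.

*Step 3 (lower energy estimate).* For $r<s$, apply Lemma 2.3(i) to $z(s)-z(r)$ with $\sigma(r)$ and with $\sigma(s)$, and average:

$$\tfrac12(\sigma(s),e(s))-\tfrac12(\sigma(r),e(r))+D(p(s)-p(r))\ge\tfrac12(L_r+L_s)(z(s)-z(r)).$$

Add these inequalities over a partition of $[0,t]$, sum by parts, and refine the partition. Dominated convergence and the continuity from Step 2 give "$\ge$" in (5.1).

*Step 4 (upper energy estimate).* For $\phi\in C_c(\Omega_0;[0,1])$, define $L^\phi$ and $\mathcal W^\phi$ by replacing $p$ with $\phi p$ in $L$. The functionals $L^\phi_s$ and $\dot L^\phi_s$ are weakly* continuous. By compactness of $[0,T]$, there is $\theta<1$ with $\operatorname{dev}\xi(s)\in\theta\mathbb K_0$ for all $s$. Replacing $L$ by $L^\phi$ in the sum in (5.2) therefore costs at most $\theta\operatorname{Diss}((1-\phi)p_k;t)$. Hence

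$$\limsup_k\Big[\tfrac12(\sigma_k(t),e_k(t))+\operatorname{Diss}(\phi p_k;t)+(1-\theta)\operatorname{Diss}((1-\phi)p_k;t)\Big]\le\mathcal W^\phi(t).$$

The first two terms are lower semicontinuous. As $\phi\uparrow1$, we have $\operatorname{Diss}(\phi p;t)\to\operatorname{Diss}(p;t)$ and $\mathcal W^\phi(t)\to\mathcal W(t)$. Comparison with Step 3 gives (5.1) and $\sigma_k(t)\to\sigma(t)$ in $Q$.

It also shows that the upper limits in $k$ of $\operatorname{Diss}(\phi p_k;t)-\operatorname{Diss}(\phi p;t)$ and of $\operatorname{Diss}((1-\phi)p_k;t)$ vanish as $\phi\uparrow1$. Thus $\operatorname{Diss}(p_k;t)\to\operatorname{Diss}(p;t)$.

*Step 5 (displacements).* Let $m$ be a weak* limit point in $M(\overline\Omega)$ of $\sum_{i\le n}H(q^i)\,dx$. Its mass is $\operatorname{Diss}(p;t)$. By lower semicontinuity, for every partition $(s_j)$ of $[0,t]$,

$$m\ge\sum_jH\big(p(s_j)-p(s_{j-1})\big)\quad\text{as measures}.$$

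The measures on the right have no atoms, and their masses come arbitrarily close to that of $m$. Hence $m$ has no atoms. Since $|p_k(t)|\le C\sum_{i\le n}H(q^i)$, Lemma 4.3 gives $u_k(t)\to u(t)$ in $L^{N'}$. $\square$

## 6. Outlook

Theorem 4.4 allows a path-following method to update its parameters and its mesh independently. It gives no rate of convergence, and it does not identify the limit displacement when (P) has several solutions. Our discrete result tests the equilibrium residual only against $U_k$. Discretizations that penalize the full residual are not covered and may be subject to locking.
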